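# Constant-Factor Demand Forecasts Suffice: A Sharp Threshold for Bandits with Packing and Covering Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service that selects one large language model (LLM) per time slot, under a hard budget and a soft latency requirement, must pace its spending against unknown future demand. Existing regret bounds grow linearly with the forecast error, so they become linear in the horizon if forecasts stay wrong by ten percent. We determine how wrong forecasts may be. Every menu of models, with any number of packing and covering constraints, has an explicit tolerance $\gamma^*>1$. If the remaining demand is forecast within a factor $\gamma<\gamma^*$, one bandit algorithm, knowing neither number, has regret and violation $O(\sqrt{T\log T})$. If $\gamma>\gamma^*$, there are budgets at which every policy has linear regret or violation, even if it knows the models. With one budget, $(\gamma^*)^2$ is the smallest cost ratio between adjacent models on the efficient frontier, and we find the minimax regret throughout the transition up to a logarithmic factor. Finally, adding a latency constraint can raise the minimax exponent from $1/2$ to $2/3$ at a fixed distance below the threshold.

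## 1 Introduction

LLM providers offer menus of models that differ in accuracy, latency and price. Huang, Liu and Xu [1] cast the choice among them as a bandit problem with a hard budget, a soft service-level agreement (SLA), and time-varying demand. As in the work of Lyu and Cheung [2], the learner receives forecasts $\hat Q_t$ of the total demand $Q$.

Both papers prove regret bounds containing the term $Q^{-1}\sum_t q_t|\hat Q_t-Q|$, where $q_t$ is the demand in round $t$. If the forecaster always overestimates the remaining demand by ten percent, this term is at least $Q/20$. A lower bound in [2] shows that linear dependence on the error is necessary on some instance. It is therefore natural to expect that vanishing average regret requires vanishing relative forecast error.

For every fixed menu, this expectation is false. Suppose that the efficient models cost 1, 4 and 16 per task, and that the affordable rate is only known to lie between 2 and 8. Whatever that rate is, the optimal plan sends some traffic to the middle model. The learner can serve this traffic first and lose nothing. If the forecast error is a constant fraction of the *remaining* demand, it can repeat this argument until the end.

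Two difficulties remain. With several constraints, one must identify exactly when such a safe model exists. With bandit feedback, one must also find it, and a trial that is free under one demand scenario may be expensive under another. Our contributions are as follows.

- **An exact threshold.** We define the forecast tolerance $\gamma^*>1$ of a menu. Below it, one algorithm has $O(\sqrt{T\log T})$ regret and violation, without Slater's condition or nondegeneracy (Theorem 1). Above it, linear loss is unavoidable for some budget vector (Theorem 2). In particular, no forecaster is needed when demand stays in a known range whose peak-to-trough ratio is below $(\gamma^*)^2$.
- **The full transition for one budget.** Consider $K$-arm menus of tolerance at least $\gamma e^{\eta}$, with forecasts accurate within a factor $\gamma$. Up to a logarithmic factor, the minimax regret is $\sqrt{KT/\eta}$ for $\eta\ge(K/T)^{1/3}$. It is $K^{1/3}T^{2/3}$ for $|\eta|\le(K/T)^{1/3}$, and $|\eta|T$ for $\eta\le-(K/T)^{1/3}$ (Theorem 3).
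- **The effect of an SLA.** With any number of constraints and a fixed margin below the threshold, loss $\tilde O(K^{1/3}T^{2/3})$ is attainable uniformly over menus. The exponent $2/3$ can already be necessary with one budget and one SLA (Theorem 4).

## 2 Related Work

**Bandits with constraints.** Bandits with knapsacks were introduced in [3], and covering or general convex constraints are treated in [4], [5]. These works have square-root rates when demand is constant and known. We use the optimistic linear program of [4] as a subroutine. Our search for a breakpoint resembles the one-dimensional bandit optimization method of [6]. The source of our $T^{2/3}$ lower bounds, an informative action that is costly to play, is familiar from partial monitoring [7].

**Uncertain demand.** The closest papers are [1] and [2]. Their upper bounds are linear at any constant relative error, and the lower bounds in [2] assert the existence of hard instances. We locate the threshold for every menu. Balseiro, Kroer and Kumar [8] give competitive ratios for a static uncertainty window on the horizon. Our window shrinks with the remaining demand, which makes sublinear regret possible. Wong [9] studies LLM services with predictions of rewards and costs, rather than of demand volume.

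**Re-solving with known distributions.** The principle of taking an action that the hindsight optimum would also take is due to Vera and Banerjee [10]. Banerjee and Freund [11] apply it with uncertainty about the horizon, and Vera, Arlotto, Gurvich and Levin [12] study its geometry and robustness. Our Lemma 3 is a form of this principle. For known models, tolerance of a sufficiently small relative error is implicit in their sensitivity arguments. What we add is the exact threshold, its attainment under bandit feedback, and the minimax rates around it.

## 3 System Model

There are $T$ rounds and a set $\mathcal A$ of $K$ arms. Demands $q_t\in(0,\bar q]$ and forecasts $\hat R_t>0$ are fixed in advance, and $\bar q\ge1$ is known. Write $R_t=\sum_{s\ge t}q_s$ and $Q=R_1$.

In round $t$ the learner sees $\hat R_t$ and selects $a_t$. It then observes $q_t$ and a fresh independent sample $(r_t,z_t)\in[0,1]\times[-1,1]^d$ with mean $(r(a_t),z(a_t))$. It earns $q_tr_t$ and consumes $q_tz_t$. The unknown table of means is the *menu*.

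**Constraints.** Each constraint has the form $\sum_tq_tz_t^{(i)}\le B_i$.

- A *packing* constraint has $z_t^{(i)}\ge0$ and $B_i\ge\beta T$, for a known $\beta>0$. Let $\tau$ be the first round in which a packing budget is exceeded, with $\tau=T+1$ if there is none. Rewards count only before $\tau$. After $\tau$ the learner must play a null arm $a_0\in\mathcal A$, which has zero reward and zero packing cost.
- A *covering* constraint is soft and is written with its sign reversed. Its right-hand side is any real number. The SLA of [1] has $z_t^{(i)}=\alpha-\mathbf 1\{\text{deadline met}\}$ and $B_i=0$.

**Forecasts.** The forecasts are *$(\gamma,E)$-accurate* if
$$\hat R_t/\gamma-E\le R_t\le\gamma\hat R_t+E\qquad\text{for all }t.$$
They are *$\gamma$-accurate* if this holds with $E=0$. In the notation of [1], $\hat R_t=\hat Q_t-\sum_{s<t}q_s$.

**Objective.** Let $M$ have a column $M_a=(z(a),1)$ with reward $r(a)$ for each arm, and a slack column $M_i=(e_i,0)$ with reward $r(i)=0$ for each constraint. For a state $y=(b,R)$, consisting of a budget vector and a demand, define
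$$V(y)=\max\{r^\top x:\ Mx=y,\ x\ge0\}.\tag{1}$$
We assume that $(B,Q)$ is feasible and use the benchmark $\mathrm{OPT}=V(B,Q)$ of [1]. Set
$$\mathrm{Reg}=\mathrm{OPT}-\mathbb E\sum_{t<\tau}q_tr_t,\qquad \mathrm{Vio}=\mathbb E\max_{i\text{ covering}}\Big[\sum_tq_tz_t^{(i)}-B_i\Big]_+,$$
with $\mathrm{Vio}=0$ if there is no covering constraint. Let $\mathrm{Loss}=\max\{\mathrm{Reg},\mathrm{Vio}\}$. Unmarked norms and distances are in $\ell_\infty$.

## 4 The Forecast Tolerance of a Menu

An arm $a$ is *usable* at a feasible state $y$ if some optimal solution of (1) has $x_a>0$. Otherwise it is *excluded* at $y$. Let $\mathcal X_a$ be the set of feasible states at which $a$ is excluded.

**Definition.** A factor $\gamma\ge1$ is *blocking* if there is a $b\in\mathbb R^d$ such that each arm is excluded at $(b,R)$ for some $R\in[1/\gamma,\gamma]$, where $R$ may depend on the arm. The *tolerance* $\gamma^*$ is the infimum of the blocking factors, or $\infty$ if there are none.

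A *price vector* is a $\pi=(\lambda,\mu)\in\mathbb R^{d+1}$ whose gaps $g_\pi(j)=\pi^\top M_j-r(j)$ are nonnegative for all columns $j$. In particular, $\lambda\ge0$. Its *tight set* is $\{j:g_\pi(j)=0\}$. Let $\mathcal F$ be the finite family of tight sets, which includes the empty set. Let $H$ be the matrix with rows $(M_j^\top,-r(j))$ and one further row $(0,\dots,0,1)$.

**Lemma 1 (Structure).**

(a) If $a$ is excluded at $y$, some dual optimal $\pi$ at $y$ has $g_\pi(a)>0$. Moreover,
$$\mathcal X_a=\bigcup_{F\in\mathcal F,\ a\notin F}\operatorname{cone}(M_F).$$

(b) The signs of the $(d+2)\times(d+2)$ minors of $H$ determine $\mathcal F$.

*Proof.* (a) By strict complementarity [13], a linear program with a finite optimum has an optimal pair $(x,\pi)$ in which the support of $x$ equals the tight set of $\pi$. This gives the first claim and one inclusion. Conversely, suppose $y=Mx$ with $x\ge0$ supported on the tight set $F$ of $\pi$. Then $\pi$ is optimal, so every optimal solution is supported on $F$.

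(b) The matrix $H$ has full column rank, so the cone $\{w:Hw\ge0\}$ is generated by its extreme rays. Price vectors are its points with last coordinate 1. Each extreme ray is spanned, up to sign, by the cofactor vector of $d+1$ independent rows. The products of this vector with the rows of $H$ are maximal minors, up to known signs. The signs therefore determine which cofactor vectors give extreme rays and which rows vanish on each ray. A row vanishes on a positive combination of rays exactly when it vanishes on all of them. ∎

Define the margin
$$m(\gamma)=\inf_b\ \max_a\ \min_{R\in[1/\gamma,\gamma]}\operatorname{dist}((b,R),\mathcal X_a).$$

**Lemma 2 (Margin).** Every menu has $\gamma^*>1$. If $1\le\gamma<\gamma^*$, then $m(\gamma)>0$, and for all $b$ and $\hat R>0$ some arm $a$ satisfies
$$\operatorname{dist}((b,R),\mathcal X_a)\ge m(\gamma)\hat R\qquad\text{for all }R\in[\hat R/\gamma,\gamma\hat R].\tag{2}$$

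*Proof.* Choosing one cone of $\mathcal X_a$ for each arm turns the definition of $m(\gamma)$ into a linear program. There are finitely many choices, so the infimum is attained. Hence $m(\gamma)=0$ exactly when $\gamma$ is blocking. Homogeneity gives (2).

The factor 1 is not blocking, because an optimal solution at $(b,1)$ uses some arm. Since $m(\gamma)\ge m(1)-(\gamma-1)$, we get $\gamma^*\ge1+m(1)>1$. ∎

**Lemma 3 (Lossless step).** Suppose that $y$ is feasible and $y-hM_a\notin\mathcal X_a$ for all $h\in[0,q]$. Then $y-qM_a$ is feasible and $V(y)=qr(a)+V(y-qM_a)$.

*Proof.* Among the optimal solutions at $y$, take one that maximizes $x_a$. Then $x-x_ae_a$ is optimal at $y-x_aM_a$, and maximality shows that $a$ is excluded there. Hence $x_a>q$, and $x-qe_a$ is optimal at $y-qM_a$. ∎

When the only constraint is one budget, let $v(\rho)=V(\rho,1)$. This is the efficient frontier. It is concave, nondecreasing and piecewise linear, and its slopes at $\rho>0$ are at most $1/\rho$. Let $0<p_1<\dots<p_k$ be its breakpoints.

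**Lemma 4 (One budget).** We have $(\gamma^*)^2=\min_jp_{j+1}/p_j$, where an empty minimum is $\infty$.

*Proof.* Put $p_0=0$ and $p_{k+1}=\infty$. For $0\le j\le k$, the point $(p_j,v(p_j))$ is the mean of an arm. That arm is usable for $b/R\in(p_{j-1},p_{j+1})$, or for $b/R\in[0,p_1)$ if $j=0$. An interval of rates whose endpoint ratio is below the stated minimum contains at most one breakpoint. It therefore lies in one of these ranges.

Conversely, by complementary slackness, an arm usable just below $p_j$ costs at most $p_j$. An arm usable just above $p_{j+1}$ costs at least $p_{j+1}$. Every arm is thus excluded at one of these two rates. ∎

## 5 Algorithm Design

We describe each algorithm as if it ran for all $T$ rounds. The actual run agrees with this one through round $\tau$, and the proofs account for the stop.

### 5.1 Confidence Bounds

Let $\ell=\log(16K(d+1)T^3)$. Let $\mathcal E$ be the event that both of the following hold.

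- For every arm and every $n\le T$, the mean of its first $n$ samples is within $\sqrt{2\ell/n}$ of the true mean.
- Every partial sum of $q_t\big((r_t,z_t)-(r(a_t),z(a_t))\big)$ has norm at most $\bar q\sqrt{2T\ell}$.

The Hoeffding–Azuma inequality gives $\Pr(\mathcal E)\ge1-1/T$. Events of probability $O(1/T)$ contribute only $O(\bar q)$ to the loss.

With one budget, we also use the rule of [4]. Let $\mathrm{rad}_t(a)=\min\{1,\sqrt{2\ell/n_t(a)}\}$, where $n_t(a)$ counts earlier plays of $a$. Empirical means $\hat r,\hat z$ of unplayed arms are zero. To *target the rate* $\rho_t$, draw $a_t$ from a distribution $u_t$ that maximizes $(\hat r+\mathrm{rad}_t)^\top u$ subject to $(\hat z-\mathrm{rad}_t)^\top u\le\rho_t$.

**Lemma 5 (Targeting rates).** Suppose the targets are chosen adaptively and are at least $\rho_{\min}>0$. There is $C_1=O(1+1/\rho_{\min})$, with $C_1\ge1$, such that with probability at least $1-2/T$, for all intervals $I$ of rounds and all $t$,
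$$\Big|\sum_{s\in I}(r_s-v(\rho_s))\Big|\le C_1\sqrt{K|I|\ell},$$
$$\max\Big\{\sum_{s\le t}q_s(v(\rho_s)-r_s),\ \sum_{s\le t}q_s(z_s-\rho_s)\Big\}\le C_1\bar q\sqrt{KT\ell}.$$

*Proof.* Put $w_s=\mathrm{rad}_s^\top u_s$. On $\mathcal E$, optimism gives $z^\top u_s\le\rho_s+2w_s$ and
$$v(\rho_s)-2w_s\le r^\top u_s\le v(\rho_s+2w_s)\le v(\rho_s)+2w_s/\rho_{\min}.$$
Cauchy–Schwarz gives $\sum_{s\in I}\mathrm{rad}_s(a_s)=O(\sqrt{K|I|\ell})$. Now apply Azuma's inequality on every interval to $r_s-r^\top u_s$, $z_s-z^\top u_s$ and $\mathrm{rad}_s(a_s)-w_s$, with and without the weights $q_s$. ∎

### 5.2 General Constraints

Algorithm 1 plays the arm that remains safely usable over the widest range of demands around the forecast. It does not use $\gamma$, $E$ or $\gamma^*$. Write $b_t=B-\sum_{s<t}q_sz_s$.

> **Algorithm 1: Widest-Range Selection**
>
> 1. Set $n=\lceil\sqrt T\rceil$, $\delta=\sqrt{2\ell/n}$, $\xi_0=\bar q(Kn+\sqrt{2T\ell})$ and $\xi=(4+2\bar q/\beta)\xi_0$.
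> 2. Play each arm $n$ times and form the empirical matrices $\hat M$ and $\hat H$.
> 3. Round to zero each maximal minor of $\hat H$ of absolute value at most $\sqrt\delta$. Compute $\hat{\mathcal F}$ from the resulting signs as in Lemma 1(b).
> 4. In each later round $t$, call $R>0$ *flagged for $a$* if $\operatorname{dist}((b_t,R),\operatorname{cone}(\hat M_F))\le\xi+\delta R$ for some $F\in\hat{\mathcal F}$ with $a\notin F$.
> 5. Play an arm with the largest score $\inf\{|\log(R/\hat R_t)|:R\text{ is flagged for }a\}$.

Each $F$ flags an interval whose endpoints are found by linear programming.

### 5.3 One Budget

A guarantee that is uniform over menus must handle breakpoints too faint to identify. Algorithm 2 locates a breakpoint only as precisely as its size requires. Its inputs include a lower bound $\sigma>1$ on the tolerance and a margin $\zeta>0$. It tracks the nominal budget $\tilde b_t=B-\sum_{s<t}q_s\rho_s$. Set
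$$S=\sigma^2,\quad\rho_0=B/\hat R_1,\quad J=[\rho_0/\sigma,\sigma\rho_0],\quad G=\lceil3S\rceil,\quad h_j=2^{-j}|J|/G,$$
and let $j^*=\lceil\log_2T\rceil$ and $\delta_n=C_1\sqrt{K\ell/n}$. For a small constant $c_1$, let $N\ge1$ be the largest power of two with
$$2N(G+3)(j^*+1)\bar q\le c_1\zeta\hat R_1.\tag{3}$$

> **Algorithm 2: Search, Wait and Pace**
>
> 1. *Search.* The grid of stage 0 consists of $G+1$ equally spaced points spanning $J$. In stage $j$, for $n=1,2,4,\dots,N$, target each grid point $x$ for $n$ consecutive rounds and let $\hat v(x)$ be the average observed reward. If an interior grid point has $2\hat v(x)-\hat v(x-h_j)-\hat v(x+h_j)>4\delta_n$, end the stage with a *detection* at $x$. The next grid is $\{x+ih_{j+1}:|i|\le3\}$. Stop after the first stage without a detection, or after stage $j^*$.
> 2. *Bracket.* If the last stage was stage 0, set $[\rho_-,\rho_+]=J$. If it was stage $j\ge1$ with centre $x$, let $\rho_\pm$ be the projections of $x\pm2h_j$ onto $J$.
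> 3. *Wait.* Target $\rho_-$ as long as $\rho_+/\sigma<\tilde b_t/\hat R_t<\sigma\rho_-$.
> 4. *Pace.* When this first fails, set $\rho_\star=\rho_-$ if $\tilde b_t/\hat R_t\ge\sigma\rho_-$, and $\rho_\star=\rho_+/S$ otherwise. From then on, target $S\rho_\star$ if $\tilde b_t\ge\sigma\rho_\star\hat R_t$, and $\rho_\star$ otherwise.

All search targets are within $h_0$ of $J$, so all targets lie in $[\rho_0/\sigma^3,\sigma^3\rho_0]$. By (3), the search serves at most $c_1\zeta\hat R_1$ demand.

## 6 Main Results

We begin with two lemmas used in all the lower bounds.

**Lemma 6 (Paying for gaps).** For every policy and every price vector $\pi=(\lambda,\mu)$, the arms actually played satisfy
$$\mathbb E\sum_tq_tg_\pi(a_t)\le\pi^\top(B,Q)-\mathrm{OPT}+\mathrm{Reg}+\|\lambda\|_1(\bar q+\mathrm{Vio}).$$

*Proof.* The expected consumption in coordinate $i$ is at most $B_i+\bar q+\mathrm{Vio}$. Also $\mathbb E\sum_tq_tr(a_t)\ge\mathrm{OPT}-\mathrm{Reg}$. Substitute both into the definition of the gaps. ∎

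**Lemma 7 (Common prefix).** Let $0<\theta\le\log\gamma$ and $n=\lfloor\theta T/\gamma\rfloor$. Every $Q\in[Te^\theta/\gamma,T\gamma e^{-\theta}]$ is the total of a demand sequence in $[1/\gamma,\gamma]$ that starts with $n$ ones. The forecast $\hat R_t=T-t+1$ is $\gamma$-accurate for all these sequences.

*Proof.* Use demand $(Q-n)/(T-n)$ after round $n$. It is at most $\gamma$ because $\gamma T-Q\ge\gamma T\theta e^{-\theta}\ge\gamma n$. It is at least $1/\gamma$ because $Q-T/\gamma\ge\theta T/\gamma\ge n$. ∎

### 6.1 The Exact Threshold

**Theorem 1 (Below the threshold).** Fix a menu and $1\le\gamma<\gamma^*$. There are constants $C$ and $T_0$, depending only on the menu, $\gamma$, $\beta$ and $\bar q$, with the following property. For every $T\ge T_0$, every feasible budget vector and demand sequence, and all $(\gamma,E)$-accurate forecasts, Algorithm 1 has
$$\mathrm{Loss}\le C\big(\sqrt{T\log T}+E\big).$$

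*Proof.* Fix $\gamma_1\in(\gamma,\gamma^*)$, put $m=m(\gamma_1)$, and work on $\mathcal E$. Each minor is estimated within $O(\delta)$, and $\delta\to0$. For large $T$ the rounded signs are therefore correct, and $\hat{\mathcal F}=\mathcal F$. We may also assume $Kn<T$, $\delta\le\min\{1,m/(6\gamma_1)\}$ and $\varepsilon:=\xi_0/(\beta T)\le1$.

Choose $R^\circ=O(\xi+E)$ so that $R_t\ge R^\circ$ implies
$$|\log(R_t/\hat R_t)|<\log\gamma_1\quad\text{and}\quad\hat R_t>4\xi/m.\tag{4}$$
Let $t_0=Kn+1$. Let $t_1$ be the first $t\ge t_0$ with $R_t<R^\circ$, where $R_{T+1}=0$.

*Step 1: a noiseless comparison state.* Write an optimal solution at $(B,Q)$ as $Qu^*$ with slack $s^*$, where $u^*$ is a distribution over arms. Let $u=(1-\varepsilon)u^*+\varepsilon e_{a_0}$, and define
$$b'_{t_0}=R_{t_0}\sum_au_az(a)+(s^*-\xi_0\mathbf 1)_+,\qquad b'_{t+1}=b'_t-q_tz(a_t),\qquad y'_t=(b'_t,R_t).$$
The state $y'_{t_0}$ is feasible. Since $Q-R_{t_0}\le\xi_0$ and $\varepsilon Q\le\xi_0\bar q/\beta$, we have
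$$V(y'_{t_0})\ge\mathrm{OPT}-\xi,\qquad\|B-b'_{t_0}\|\le2\xi_0+2\varepsilon Q.$$
Each packing coordinate of $b'_{t_0}$ is at most $\max\{B_i-\xi_0,(1-\varepsilon)B_i\}=B_i-\xi_0$. Exploration and noise together contribute at most $\xi_0$ to the consumption. Hence
$$\|b_t-b'_t\|\le\xi-\xi_0\qquad(t\ge t_0).\tag{5}$$

*Step 2: the true demand is not flagged for the chosen arm.* Let $t_0\le t<t_1$, and take an arm $a$ satisfying (2) for $b_t$, $\hat R_t$ and $\gamma_1$. Suppose that some $R\in[\hat R_t/\gamma_1,\gamma_1\hat R_t]$ is flagged for $a$, with witness $\hat Mx$. The arm coordinates of $x$ sum to at most $R+\xi+\delta R$, and the slack columns of $\hat M$ are exact. Therefore
$$m\hat R_t\le\|Mx-(b_t,R)\|\le2\xi+3\delta R\le2\xi+m\hat R_t/2,$$
which contradicts (4). So $a$ has score at least $\log\gamma_1$, and so does $a_t$. By (4), $R_t$ is not flagged for $a_t$.

*Step 3: every step is lossless.* Suppose that $y'_t-hM_{a_t}\in\mathcal X_{a_t}$ for some $h\in[0,q_t]$. Write this point as $Mx$, with $x\ge0$ supported on a set $F\in\mathcal F$ that omits $a_t$. The arm coordinates of $x$ sum to at most $R_t$. By (5),
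$$\|\hat Mx-(b_t,R_t)\|\le\delta R_t+h+\xi-\xi_0\le\delta R_t+\xi,$$
contradicting Step 2. Lemma 3 and induction now show that $y'_{t_1}$ is feasible and that
$$\sum_{t_0\le t<t_1}q_tr(a_t)=V(y'_{t_0})-V(y'_{t_1})\ge\mathrm{OPT}-\xi-R^\circ.$$

*Step 4: the constraints.* Feasibility makes the packing coordinates of $b'_{t_1}$ nonnegative. The realized use of packing resource $i$ before $t_1$ is thus at most $\xi_0+(B_i-\xi_0)=B_i$. So $\tau\ge t_1$, and the reward above is collected, up to noise at most $\xi_0$.

Feasibility also gives $b'_{t_1}\ge-R^\circ\mathbf 1$. The remaining rounds consume at most $R^\circ$ in each coordinate. By (5), every violation is at most $\xi+2R^\circ$. ∎

**Theorem 2 (Above the threshold).** Fix a menu, $\gamma>\gamma^*$ and $\bar q\ge\gamma$. There are $\beta,c>0$ and budgets $B$ proportional to $T$ such that the following holds for all large $T$. Every policy, even one that knows the menu, has $\mathrm{Loss}\ge cT$ on some demand sequence in $[1/\gamma,\gamma]$ with $(B,Q)$ feasible and $\gamma$-accurate forecasts.

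*Proof.* Choose a blocking factor $\gamma'<\gamma$. There are $b$ and $R^a\in[1/\gamma',\gamma']$ such that each arm $a$ is excluded at $(b,R^a)$. By Lemma 1, there are optimal prices $\pi^a=(\lambda^a,\mu^a)$ at these states with $g:=\min_ag_{\pi^a}(a)>0$. Put $\Lambda=\max_a\|\lambda^a\|_1$ and $B=T(b+\beta\mathbf 1)$. The packing coordinates of $b$ are nonnegative, so $B$ is admissible.

Apply Lemma 7 with $\theta=\log(\gamma/\gamma')$. During the common prefix, some arm $a$ is played at least $n/K$ times in expectation. Complete the sequence to $Q=TR^a$. Then $(B,Q)$ is feasible and
$$\mathrm{OPT}\ge TV(b,R^a)\ge(\pi^a)^\top(B,Q)-\Lambda\beta T.$$
Lemma 6 gives $gn/K\le\Lambda\beta T+(1+\Lambda)\mathrm{Loss}+\Lambda\bar q$. Since $n=\Theta(T)$, a small enough $\beta$ proves the claim. ∎

**Corollary (No forecaster).** Suppose only that $q_t\in[q_{\min},q_{\max}]$, with known positive endpoints. If $q_{\max}/q_{\min}<(\gamma^*)^2$, loss $O(\sqrt{T\log T})$ is attainable. If $q_{\max}/q_{\min}>(\gamma^*)^2$, some budget vector forces linear loss.

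*Proof.* For the first claim, apply Theorem 1 with $\hat R_t=\sqrt{q_{\min}q_{\max}}\,(T-t+1)$. For the second, rescale the construction of Theorem 2, whose forecast carries no information. ∎

### 6.2 The Transition for One Budget

Fix $\gamma>1$, $\bar q\ge\gamma$ and $0<\beta\le\gamma^{-6}$. In this subsection, the constants $c,C>0$ depend only on these three numbers. Let
$$|\eta|\le\tfrac12\log\gamma,\qquad\sigma=\gamma e^\eta,\qquad\zeta=\max\{\eta,(K/T)^{1/3}\},\qquad\omega=\zeta-\eta.$$
We assume $T\ge CK$, so that $\zeta\le\frac12\min\{\log\gamma,\log\sigma\}$.

The next two lemmas concern Algorithm 2, a menu with $\gamma^*\ge\sigma$, and $\gamma$-accurate forecasts. Since $\rho_0\ge\beta/(\gamma\bar q)$, Lemma 5 applies with a constant $C_1$. We work on its event.

Let $\bar R$ be the demand left after the search, and let $\bar\rho\bar R$ be the nominal budget left then. For small $c_1$, (3) puts $\bar\rho$ within a factor $e^{\zeta/2}$ of $B/Q$. Hence $|\log(\bar\rho/\rho_0)|\le\log\sigma-\zeta/2+\omega$. By projection, there is a rate $\rho^\circ$ with
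$$|\log(\rho^\circ/\rho_0)|\le\log\sigma-\zeta/2,\qquad|\rho^\circ-\bar\rho|\le C\omega\rho_0.\tag{6}$$
Let $L\ge v$ be the affine extension of a piece of $v$ that contains $\rho^\circ$.

**Lemma 8 (Search).**

(a) On each of $[\rho_-,S\rho_-]$ and $[\rho_+/S,\rho_+]$, the function $v$ is within $C\delta_N$ of an affine function.

(b) The search rounds satisfy
$$\sum_tq_t(L(\rho_t)-v(\rho_t))\le C\sqrt{KN\ell}\,(1/\zeta+\log T).$$

*Proof.* By Lemma 4, the interior of $J$ contains at most one breakpoint. If it contains none, there is no detection and both claims are immediate.

Otherwise let $p$ be the breakpoint, $\kappa\le1/p$ its drop in slope, and $\theta$ its distance from the nearer end of $J$. On $[p/S,Sp]\supset J$, the function $v$ is affine minus $\kappa(\rho-p)_+$. Within this range,
$$2v(x)-v(x-h)-v(x+h)=\kappa(h-|p-x|)_+.$$
Second differences are estimated within $4\delta_n$. A detection at $x$ in stage $j$ therefore implies $|p-x|<h_j$. By induction, the grid of each stage $j\ge1$ lies within $5h_j\le(1-1/S)p$ of $p$, and so stays in $[p/S,Sp]$.

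Let $D_j$ be the largest true second difference on the grid of stage $j$. The interior grid point nearest to $p$ gives
$$D_0\ge\kappa\min\{\theta,h_0/2\}\ge\kappa\theta/G,\qquad D_j\ge\kappa h_j/2\quad(j\ge1).\tag{7}$$
A batch of size $n$ without a detection implies $D_j\le8\delta_n$. A stage whose final batch has size $n$ serves at most $Cn$ demand and has $D_j\le C\delta_n$; for $n=1$ this holds because $D_j\le2$. Thus
$$D_j\cdot(\text{demand served in stage }j)\le C\sqrt{KN\ell}.\tag{8}$$
The last stage has $D_j\le C\delta_N$. Indeed, either it has no detection, or $j=j^*$ and $D_j\le\kappa h_j\le C/T$.

(a) If the last stage is stage 0, both intervals equal $J$. There $v$ is within $\kappa\theta\le GD_0$ of the line of its longer piece. Otherwise $p\in[\rho_-,\rho_+]\subset J$, and both intervals lie in $[p/S,Sp]$. On each, $v$ is within $\kappa(\rho_+-\rho_-)\le8D_j$ of one of the two lines that meet at $p$.

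(b) In stage $j\ge1$ we have $L-v\le5\kappa h_j\le10D_j$. In stage 0, if $L$ extends the longer piece of $J$, then $L-v\le\kappa\theta$. Otherwise $\rho^\circ$ lies in the shorter piece, so (6) gives $\theta\ge c\zeta\rho_0$, and $L-v\le\kappa|J|\le C\kappa\theta/\zeta$. In both cases (7) gives $L-v\le CD_0/\zeta$. Summing with (8) proves the claim. ∎

**Lemma 9 (Pacing).** With $\nu=\rho_0(\omega Q+\bar q)$, we have $|\tilde b_{T+1}|\le C\nu$.

*Proof.* Since $\gamma\le\sigma e^\omega$, every $x\in(0,\sigma\rho_0]$ satisfies
$$\tilde b_t\ge\sigma x\hat R_t\ \Rightarrow\ \tilde b_t\ge xR_t-C\nu,\qquad\tilde b_t\le\sigma x\hat R_t\ \Rightarrow\ \tilde b_t\le SxR_t+C\nu.\tag{9}$$
Consider the bounds
$$(\rho_+/S)R_t-C\nu\le\tilde b_t\le S\rho_-R_t+C\nu.\tag{10}$$
They hold just after the search, by (6) and $J\subset[\rho_+/S,S\rho_-]$. They hold in every waiting round, by (9). One round changes each side by at most $C\nu$. So, with a larger constant, they hold when pacing begins, or at time $T+1$ if it never begins. In the latter case we are done.

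When pacing begins, combine (10) with (9) and the inequality that selected $\rho_\star$. This shows that both
$$\tilde b_t-\rho_\star R_t\qquad\text{and}\qquad S\rho_\star R_t-\tilde b_t$$
are at least $-C\nu$. The first is unchanged by a round with target $\rho_\star$. Before a round with target $S\rho_\star$ it is at least $-C\nu$ by (9), and that round lowers it by at most $C\nu$. It therefore stays above $-2C\nu$. The same holds for the second quantity, with the two targets exchanged. Now take $t=T+1$. ∎

**Theorem 3 (Minimax regret).** Let $\mathcal R$ be the minimax regret over $K$-arm one-budget menus with $\gamma^*\ge\gamma e^\eta$, budgets $B\ge\beta T$, and demand sequences with $\gamma$-accurate forecasts. For $K\ge6$ and $T\ge CK$,
$$c\Big(\sqrt{KT/\zeta}+(-\eta)_+T\Big)\le\mathcal R\le C\Big(\ell\sqrt{KT/\zeta}+(-\eta)_+T\Big).$$
Algorithm 2 attains the upper bound.

*Proof of the upper bound.* If no $N$ satisfies (3), then $Q\le C\ell/\zeta$ and any policy meets the bound. Otherwise $N=\Theta(\zeta Q/\log T)$.

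Since $L$ is affine and dominates $v$,
$$\mathrm{OPT}\le QL(B/Q)=\sum_{\text{search}}q_tL(\rho_t)+\bar RL(\bar\rho).$$
By (6), $\bar RL(\bar\rho)\le\bar Rv(\rho^\circ)+C\omega Q$.

All targets after the search lie in a single one of the two intervals of Lemma 8(a). Let $\rho'$ be their demand-weighted average. Lemma 9 and (6) give $\bar R|\rho'-\rho^\circ|\le C\nu$. The slopes of $v$ on the range of targets are at most $C/\rho_0$. Hence
$$\sum_{\text{after search}}q_tv(\rho_t)\ge\bar Rv(\rho')-C\delta_NQ\ge\bar Rv(\rho^\circ)-C(\delta_NQ+\omega Q+1).$$
Adding Lemma 8(b) and substituting $N$ gives
$$\mathrm{OPT}-\sum_tq_tv(\rho_t)\le C\big(\ell\sqrt{KT/\zeta}+\omega T\big).$$

If $\tau\le T$, Lemma 5 gives $\tilde b_{\tau+1}\le C\sqrt{KT\ell}$. Every target is at least $\rho_0/\sigma^3$, so Lemma 9 gives $R_\tau\le C(\sqrt{KT\ell}+\omega T)$. This bounds the reward lost to the stop. By Lemma 5, replacing $v(\rho_t)$ with the realized rewards costs another $C\sqrt{KT\ell}$.

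Finally, either $\omega=0$, or $\zeta^3=K/T$ and $\omega T\le\sqrt{KT/\zeta}+(-\eta)_+T$.

*Proof of the lower bound.* Let $B=\gamma^{-6}T$ and set
$$x_2=\gamma^{-7}e^\zeta,\quad x_3=\gamma^{-5}e^{-\zeta},\quad x_1=x_2e^{-4\zeta},\quad x_4=x_3e^{4\zeta}.$$
Then $x_3/x_2\ge\gamma$, while $x_3/x_1$, $x_4/x_2$ and $1/x_4$ are all at least $S$. By Lemma 7, the scenarios $B/Q=x_2$ and $B/Q=x_3$ share a prefix of length $n=\lfloor\zeta T/\gamma\rfloor$.

For a small constant $c_2\le1/8$, put $\kappa=c_2\sqrt{K/(\zeta^3T)}\le1/8$ and
$$\psi(x)=x/2-\kappa(x-x_1)_+-\kappa(x-x_4)_+.$$
In the base menu, costs are deterministic, and an arm of cost $x$ has Bernoulli reward with mean $\psi(x)$. There is one arm at each of the costs $0,x_1,x_4,1$, and there are $k=\lfloor(K-4)/2\rfloor$ arms at each of $x_2$ and $x_3$. Any remaining arm copies the null arm. Under the base menu, one of two cases holds for the prefix.

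*Case 1: arms of cost at least $x_3$ receive at least $n/2$ expected plays.* Raise the mean of the least played arm of cost $x_2$ to $x_2/2$. The breakpoints now lie in $\{x_2,x_4,1\}$, so the tolerance is at least $\sigma$. Use the scenario $B/Q=x_2$. The line $x/2$ is an optimal price vector, and arms of cost at least $x_3$ have gap at least $\kappa(x_3-x_2)$.

*Case 2: arms of cost at most $x_2$ receive at least $n/2$ expected plays.* Raise the least played arm of cost $x_3$ to the line that extends the last piece of $\psi$. The breakpoints now lie in $\{x_1,x_3,1\}$, so the tolerance is again at least $\sigma$. Use the scenario $B/Q=x_3$. That line is an optimal price vector, and arms of cost at most $x_2$ have gap at least $\kappa(x_3-x_2)$.

In both cases one mean, bounded away from 0 and 1, moves by at most $C\kappa\zeta$. Its arm has at most $n/k$ expected plays. The divergence between two laws of the history is the sum over arms of expected plays times the per-sample divergence [14, Lemma 15.1]. For the prefix, this is at most $C\kappa^2\zeta^2n/k\le Cc_2^2$.

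For small $c_2$, Pinsker's inequality bounds the total variation distance by $1/4$. The arms with a gap therefore keep at least $n/4$ expected plays in the modified menu. Lemma 6 gives
$$\mathrm{Reg}\ge c\kappa n-C\ge c'\sqrt{KT/\zeta}.$$

For $\eta<0$ we add a two-scenario argument in the spirit of [2]. Use two non-null arms with costs $\gamma^{-7}e^{|\eta|}$ and $\gamma^{-5}e^{-|\eta|}$, whose ratio is $S\ge\gamma$. Give them rewards $1/2$ and $1/2+g$, where $g=\min\{1,\gamma-1\}/4$. The two scenarios in which $B/Q$ equals one of these costs share a prefix of length $\lfloor|\eta|T/\gamma\rfloor$.

In the first scenario, the line through the origin and the cheaper arm gives the costlier arm a gap of at least $g$. In the second, the constant line $1/2+g$ gives every other arm a gap of at least $g$. Lemma 6 yields $\mathrm{Reg}\ge c|\eta|T-C$ in one of them. Combining the two lower bounds finishes the proof. ∎

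### 6.3 The Effect of a Latency SLA

With one budget and a fixed margin $\eta>0$, Theorem 3 gives regret $\tilde O(\sqrt{KT})$ uniformly over menus. A covering constraint changes this.

**Theorem 4.**

(a) For any $d$ and any $1\le\gamma<\sigma$, there is an algorithm with $\mathrm{Loss}\le CK^{1/3}T^{2/3}\sqrt\ell$ on all menus with $\gamma^*\ge\sigma$, under $\gamma$-accurate forecasts. The constant $C$ depends only on $\gamma,\sigma,\beta,\bar q$.

(b) Let $5/4<\gamma<\sigma=\sqrt{5/3}$, $\bar q\ge\gamma$ and $\beta\le0.61$. With five arms, one budget and one SLA, every algorithm has worst-case loss $\Omega(T^{2/3})$ on this class.

*Proof of (a).* Put $W=K^{1/3}T^{2/3}\sqrt\ell$. We may assume that $W/T$ is below a small constant, since otherwise the bound is trivial. Play each arm $n=\lceil(T/K)^{2/3}\rceil$ times, and let $\delta=\sqrt{2\ell/n}$. Choose a surrogate menu of tolerance at least $\sigma$ within $\delta$ of the empirical means. On $\mathcal E$ such a menu exists and is within $2\delta$ of the truth.

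Run a virtual planner on the surrogate, replaying the observed demands from round 1. Its initial budget is $B+2\delta\bar qT\mathbf 1$. With demand $Q$, this state is feasible and has value at least $\mathrm{OPT}-2\delta Q$.

Let $\gamma_1=\sqrt{\gamma\sigma}$, and let $\tilde m>0$ be the surrogate's margin at $\gamma_1$. After round $t$, the planner splits $q_t$ into pieces smaller than $\tilde m\hat R_t$. It assigns each piece to an arm satisfying (2) for its current budget, $\hat R_t$ and $\gamma_1$, and subtracts the surrogate cost.

While $R_t\ge\bar q/(1-\gamma/\gamma_1)$, the demand remaining before each piece lies in $[\hat R_t/\gamma_1,\gamma_1\hat R_t]$. Each such piece is lossless by Lemma 3. Let $X(t)$ be the planner's cumulative allocation to the arms. Under the true means, $X(T)$ therefore earns at least $\mathrm{OPT}-CW$ and consumes at most $B+CW\mathbf 1$. These bounds do not involve $\tilde m$.

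The learner tracks
$$Y(t)=(1-\varepsilon)X(t)+\varepsilon\Big(\sum_{s\le t}q_s\Big)e_{a_0},\qquad\varepsilon=C'W/(\beta T).$$
Let $Z_a(t)$ be the demand it has served with arm $a$. After exploration, it plays an arm maximizing $Y_a(t-1)-Z_a(t-1)$. These differences sum to zero and $Y$ is nondecreasing. So $Z_a(t)\le Y_a(t)+\bar qn$ for all $a$ and $t$, and $\|Z(T)-Y(T)\|_1\le2K\bar qn\le CW$.

The realized use of packing resource $i$ is at most $(1-\varepsilon)B_i+CW$. This is at most $B_i$ for large $C'$, so the run never stops. The regret and each violation are at most $2\varepsilon Q+CW=O(W)$.

*Proof of (b).* The SLA requires half of the tasks to be fast, and the null arm counts as slow. The menus $I^+$ and $I^-$ have deterministic costs and speeds. Their Bernoulli rewards have the following means, where $\Delta=T^{-1/3}\le0.05$.

| | slow | fast |
|---|---|---|
| cheap (cost $1/2$) | $0.6$ | $0.5$ |
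| costly (cost $1$) | $0.7$ | $0.6\pm\Delta$ |

*Optimal plans.* At a state $(b,R)$, put $\rho=2b_1/R$, $f=1/2-b_2/R$ and $\phi=f_+$. The state is feasible when $\phi\le\min\{1,\rho\}$. A slow arm beats the fast arm of equal cost, so the optimal fast share is exactly $\phi$. What remains is a fractional knapsack problem.

For $\rho\le1$, the plan puts $\phi$ on cheap-fast, $\rho-\phi$ on cheap-slow, and $1-\rho$ on null. For $\rho>1$, it upgrades a share $\min\{\rho-1,1\}$ from cheap to costly. It upgrades one speed class first: the fast class in $I^+$ and the slow class in $I^-$. Let $\phi_1$ be the share of that first class.

*Both menus have tolerance at least $\sqrt{5/3}$.* Fix $b$ and a set of feasible demands $R$ whose ratios are below $5/3$. We find an arm that is usable for all of them. Both $\rho$ and $f-1/2$ are proportional to $1/R$. So a speed class with share 0 in one scenario has share below $1/5$ in all scenarios.

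1. If always $\rho<1$, use the null arm.
2. Suppose that always $\rho>1$. If always $\phi_1>0$, use the costly arm of the first class. Otherwise always $\phi_1<1/5$. If also $\rho<2$ always, use the cheap arm of the second class. If not, then always $\rho>6/5>1+\phi_1$, and the costly arm of the second class works.
3. In the remaining case, always $3/5<\rho<5/3$.
   - In $I^-$, cheap-fast works unless $\phi=0$ somewhere. In that event always $\phi<1/5$, so $\phi<\rho<2-\phi$ and cheap-slow works.
   - In $I^+$, cheap-slow works unless $\phi=1$ or $\phi=\rho$ somewhere. If $\phi=1$ somewhere, then always $\phi>4/5$. If $\phi=\rho$ somewhere, then always $\phi>1/2$ and $\rho-\phi+1/2<5/6$. Either way $\phi>0$ and $\rho<1+\phi$ throughout, so cheap-fast works.

*The lower bound.* Take $B=(0.61T,0)$ and $Q\in\{5T/4,4T/5\}$, so that $\phi=1/2$ and $\rho\in\{0.976,1.525\}$. By Lemma 7, these scenarios share a prefix of length $n=\Theta(T)$. Complementary slackness shows that the following prices are optimal.

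| Menu | $Q$ | $(\lambda_1,\lambda_2,\mu)$ | Gaps used |
|---|---|---|---|
| $I^+$ | $5T/4$ | $(1.2,\ 0.1,\ -0.05)$ | both costly arms: at least $0.45$ |
| $I^+$ | $4T/5$ | $(0.2,\ 0.1-\Delta,\ 0.45+\Delta/2)$ | null and cheap-fast: at least $\Delta$ |
| $I^-$ | $4T/5$ | $(0.2-2\Delta,\ 0.1+\Delta,\ 0.45+3\Delta/2)$ | cheap-slow: $\Delta$ |

Suppose that the loss is at most $cT^{2/3}$ in all three cases, with $c$ small and $T$ large. Apply Lemma 6 to the prefix. Under $I^+$, the costly arms have $O(cT^{2/3})$ expected plays, and null and cheap-fast have $O(cT)$. So cheap-slow has at least $3n/4$. Under $I^-$, cheap-slow has $O(cT)\le n/4$.

The two laws of the prefix are therefore at total variation distance at least $1/2$. But they differ only through the costly-fast arm, so their divergence is $O(\Delta^2\cdot cT^{2/3})=O(c)$. This contradicts Pinsker's inequality. ∎

**Remark.** In Theorem 4(b) a safe arm always exists. To identify it, however, the learner must sample a different arm that is wasteful if demand turns out to be high. This shows that the constants $C$ and $T_0$ in Theorem 1 cannot both be made independent of the menu, even at a fixed margin.

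## 7 A Worked Example

Table I of [1] gives the following mean costs, in thousandths of a dollar per task.

| Model | Cost | Accuracy |
|---|---|---|
| Qwen2.5-0.5b | 0.210 | 0.54 |
| Qwen2.5-1.5b | 0.393 | 0.27 |
| Gemma2-2b | 0.841 | 0.77 |
| Llama3.2-1b | 1.870 | 0.84 |

**Budget only.** The second model is dominated, and the breakpoints are $p_1=0.210$, $p_2=0.841$ and $p_3=1.870$. Lemma 4 gives $(\gamma^*)^2=p_3/p_2\approx2.22$.

**Budget and SLA.** Add the 80% SLA of [1], and treat the tabulated latencies as deterministic. Only Gemma and the null arm miss the deadline. Let $\rho=b_1/R$, and let $s=\min\{1,0.2+b_2/R\}$ be the permitted slow share. Greedy allocation shows that, at feasible states:

- Qwen2.5-0.5b is usable for $0<\rho<p_2s+p_3(1-s)$;
- Gemma is usable for $s>0$ and $p_1<\rho<p_3$;
- Llama is usable for $\rho>p_1(1-s)+p_2s$.

If $s>0$ in every scenario, these ranges contain the budget-only ranges. If $s=0$ in some scenario, then $s<0.2$ in all of them. The first and third ranges then contain $(0,1.66)$ and $(0.34,\infty)$, which overlap by a factor above 4. So the SLA does not lower the tolerance. It does not raise it either, because a large $b_2$ makes the SLA vacuous.

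Thus $\gamma^*\approx1.49$ for this menu. Loss $O(\sqrt{T\log T})$ is attainable with forecasts that are permanently 45% too high. It is also attainable with no forecaster if demand varies arbitrarily within a known factor-two range.

## 8 Conclusion

For a fixed finite menu, sublinear regret and violation need only a constant-factor forecast of the remaining demand, and $\gamma^*$ is the exact threshold for that factor. With one budget, the transition has a window of width $(K/T)^{1/3}$. With an SLA, finding the safe model can cost $T^{2/3}$ even at a fixed distance below the threshold.

Three limitations remain. The tolerance is a worst case over budget vectors, so a particular vector, such as one whose SLA coordinate is zero, may tolerate more. Theorem 4(b) is proved for one range of $(\gamma,\sigma)$. Finally, Algorithm 1 may enumerate exponentially many tight sets in $d$, and we give no efficient way to find the surrogate menu in Theorem 4(a).
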